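# Shared-Signal Control of Duplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driver-set methods for duplex networks treat the two layers as separately addressable. We ask what can be controlled when one signal enters both layers, and links common to the layers may carry the same weight. For two layers with linear dynamics, no inter-layer links and otherwise generic weights, we give an exact graph-theoretic formula for the dimension of the controllable subspace. Sharing creates two new obstructions: *mirror paths* at the zero eigenvalue and common *funnels* at nonzero eigenvalues. The formula can be evaluated in deterministic polynomial time for every topology. We then determine exactly how many single-channel and dual-channel drivers are needed to control the zero eigenvalue, which is the requirement behind matching-based driver sets. Two minimum driver sets of smallest union meet this requirement with dual channels only on their intersection, whereas an arbitrary pair can fail. When the number of layers is unbounded, deciding controllability is at least as hard as symbolic determinant identity testing.

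## 1 Introduction

An intervention on a complex system seldom affects only one kind of interaction. A drug acts on every pathway that contains its target, and a message reaches its recipient in all of that person's social roles. Network control asks where such interventions must be placed to steer the whole system.

For a single network with independent weights, the answer is combinatorial. Lin's theorem and its multi-input extension reduce controllability to a matching condition and a reachability condition [1, 2]. Hosoe's theorem gives the dimension of the controllable subspace [3]. Liu, Slotine and Barabási used the matching condition to identify a minimum driver set (MDS) with the unmatched nodes of a maximum matching [4].

For two layers on a common node set, Menichetti, Dall'Asta and Bianconi studied drivers placed at the same nodes in both layers [5]. Zheng and Zhang minimized the union of two MDSs by cross-layer augmenting paths (CLAPs), and examined how the saving varies with the edge overlap [6]. Both works test each layer separately. This presumes separate signals for the layers, as [5] states explicitly.

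Once a signal is shared, overlap takes on a second role. A link with the same weight in both layers transmits identically in both, so it may prevent the input from driving them apart. Such a weight enters the system matrix with a coefficient of rank two. The classical theory of dependent parameters assumes rank one [7, 8], as does its graphical form due to Liu and Morse [9]. Higher rank has been treated for other structures, including symmetric weights [10] and relative coupling [11]. Those results do not cover arbitrary directed layers, where full generic rank and reachability together no longer imply controllability (Example 2).

We solve the two-layer problem and make three contributions.

- **An exact dimension formula.** Theorem 1 extends the theorems of Lin and Hosoe to every pattern of shared links and shared inputs on two uncoupled layers.
- **A deterministic algorithm.** The formula can be evaluated in polynomial time (Theorem 2), using Iwamasa's algorithm for matrices with $2\times2$ blocks [12]. With arbitrarily many layers, the problem contains symbolic determinant identity testing (Theorem 5).
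- **The exact trade-off between driver types.** Optimal states of [6] keep the zero eigenvalue controllable when every driver needed by only one layer leaks into the other (Theorem 3). Starting from such a state, we find all feasible numbers of single-channel and dual-channel drivers for that eigenvalue (Theorem 4).

## 2 Preliminaries and Problem Definition

### 2.1 Foundational Concepts

Let $V$ be a set of $N$ nodes. The *bipartite representation* of a directed graph on $V$ has an edge $u^+v^-$ for each edge $u\to v$. The driver set of a matching consists of the nodes $v$ for which $v^-$ is unmatched.

Following [6], a *state* is a pair $(M_1,M_2)$ of maximum matchings, one per layer.

| Symbol | Meaning |
|---|---|
| $D_\ell$, $k_\ell$ | Driver set of $M_\ell$ and its size, possibly zero |
| $\mathrm{CDS}$ | $D_1\cap D_2$ |
| $\mathrm{DD}_1$, $\mathrm{DD}_2$ | $D_1\setminus D_2$ and $D_2\setminus D_1$ |
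| $\lvert U^\star\rvert$ | Minimum of $\lvert D_1\cup D_2\rvert$ over all states |

A state attaining $|U^\star|$ is *optimal*. The algorithm CLAP-S of [6] finds one in polynomial time.

A *one-segment CLAP* is an $M_\ell$-alternating path in layer $\ell$ that joins $v^-$ to $v'^-$, where $v\in\mathrm{DD}_1$ and $v'\in\mathrm{DD}_2$. Switching $M_\ell$ along it reduces $|D_1\cup D_2|$ by one, so an optimal state has no such path.

### 2.2 Problem Formulation: Shared Signals and Shared Weights

**Definition 1 (Controlled Duplex).** A *controlled duplex* is a directed multigraph with vertex set $V\cup S$ and edge set $E$, where no edge enters the set $S$ of inputs. Loops are allowed. Each edge has one of three *types*: private to layer 1, private to layer 2, or *shared*. The layer $G_\ell$ consists of the shared edges and those private to $\ell$.

Each edge $e$ has one real weight $\theta_e$. For $v\in V$, the $(v,u)$ entry of $[A_\ell\ \ B_\ell]$ is the total weight of the edges $u\to v$ in $G_\ell$. The dynamics are

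$$
\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.
$$

A link with unrelated weights in the two layers is modeled by two parallel private edges. A property holds *generically* if it holds for all $\theta$ outside a proper algebraic subset of $\mathbb R^E$.

**Problem 1.** Determine from the graph the generic dimension $d$ of the controllable subspace of $(A,B)$.

The duplex is *controllable* if $d=2N$.

### 2.3 An Equivalent Objective: Counting Uncontrollable Modes

Fix the weights and let $R$ be the controllable subspace. Let $\chi$ be the characteristic polynomial of the map that $A$ induces on $\mathbb R^{2N}/R$. Then $\dim R=2N-\deg\chi$. We use two standard facts.

**Proposition 1 (Uncontrollable Modes).**

(i) The polynomial $\chi$ is the monic greatest common divisor of the maximal minors of $[A-\lambda I\ \ B]$.

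(ii) The multiplicity in $\chi$ of a semisimple eigenvalue $\lambda$ of $A$ is $\dim\{w:w^\top A=\lambda w^\top,\ w^\top B=0\}$.

*Proof.* In Kalman's decomposition, the rows of the controllable part have full rank for every $\lambda$. They therefore have a polynomial right inverse, and unimodular column operations give (i).

For (ii), $A^\top$ acts on the annihilator of $R$ with characteristic polynomial $\chi$. A left eigenvector annihilates $R$ exactly when it annihilates $B$. ∎

## 3 The Mirror-Path and Funnel Framework

We count the zero and nonzero roots of $\chi$ separately.

### 3.1 Definition of a Mirror Path

Add a shared *virtual loop* at every node, and call the result the *padded* duplex.

**Definition 2 (Cover).** A *cover* is a pair $(F_1,F_2)$, where $F_\ell$ is a set of edges of padded layer $\ell$, such that:

1. each node is the head of exactly one edge of each $F_\ell$;
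2. each node is the tail of at most one edge of each $F_\ell$;
3. each input is a tail at most once in $F_1$ and $F_2$ together.

Draw the edges of $F_\ell$ in color $\ell$ between $V^+\cup S$ and $V^-$. The nontrivial components of this *cover graph* are paths and cycles with alternating colors. An edge used in both layers forms a cycle of length two. Every vertex of $V^-$ has degree two, so all paths end in $V^+\cup S$.

**Definition 3 (Mirror Path).** A *mirror path* is a component of the cover graph that joins two inputs and has only shared edges. A cover is *clean* if it has no mirror path. Let $\tau$ be the least number of virtual loops in a clean cover, counted with multiplicity.

Taking all virtual loops in both layers gives a clean cover, so $\tau\le2N$.

**Lemma 1 (Zero Modes).** Generically, zero has multiplicity $\tau$ in $\chi$.

*Proof.* Give every virtual loop weight $-\lambda$. The matrix of the padded duplex is then $[A-\lambda I\ \ B]$. Its rows are indexed by pairs $(v,\ell)$, and its columns by pairs $(u,\ell)$ and inputs. When its maximal minors are fully expanded, their terms correspond bijectively to covers.

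Group the terms by column set and monomial. The monomial determines the multiset of real edges. It also determines the virtual loops, because each $v^-$ has degree two. Hence covers in one group differ only by exchanging the two colors on some components.

An exchange stays in the group exactly when the component has only shared edges and has no end in $V^+$. Indeed, a private edge cannot change color, and an end $u^+$ would change the column set. On an edge used twice, the exchange leaves the cover unchanged. The remaining exchangeable components are the other all-shared cycles and the mirror paths.

Suppose such a component has $r$ vertices in $V^-$ and $r'$ in $V^+$. The exchange transposes $r$ pairs of rows and $r'$ pairs of columns, so it multiplies the sign of the term by $(-1)^{r+r'}$. For a cycle, $r'=r$. For a mirror path, $r'=r-1$.

A group therefore sums to zero if its covers have a mirror path. Otherwise all its terms have the same sign. The lowest power of $\lambda$ that survives in any maximal minor is thus $\lambda^\tau$, and Proposition 1(i) applies. ∎

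### 3.2 Definition of a Funnel

A *cyclic component* is the nonempty edge set $C$ of a strongly connected component of $G_1$ or $G_2$. Virtual loops are not included. Write $V(C)$ for its nodes, and define:

- $a(C)\in\{1,2\}$, the number of layers in which exactly this edge set is a component;
- $\gamma(C)$, the largest number of nodes covered by node-disjoint cycles of $C$.

We call $C$ a *twin* if $a(C)=2$.

For a layer $\ell$ having $C$ as a component, form $G_\ell/C$ as follows. Delete all edges with tail in $V(C)$, and merge $V(C)$ into one sink $c$. The remaining edges keep their identities.

Suppose $c$ is reachable from $S$. A *gate*, or dominator, is a vertex that lies on every path from $S$ to $c$. In particular, $c$ is a gate. Gates occur in the same order on all such paths, since two paths with opposite orders could be spliced to avoid a gate. Let $z$ be the first gate.

**Definition 4 (Funnel).** The *funnel* of $C$ in layer $\ell$ is the union of all walks in $G_\ell/C$ from $S$ to $z$ that visit $z$ only at their end. If $z$ is an input, the funnel is that single vertex. If $c$ is unreachable, there is no funnel. Let $f(C)\le a(C)$ be the number of distinct funnels of $C$.

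Two funnels are equal only if they have the same vertices and the same edges. In particular, a funnel containing a private edge differs from the funnel in the other layer.

Let $T_\ell(u)$ be the sum, over all walks from $u$ to $c$ in $G_\ell/C$, of the product of the edge weights. This formal series is a rational function of $\theta$. Put $\mathbf T_\ell=(T_\ell(s))_{s\in S}$.

**Lemma 2 (Funnel Reconstruction).** The $a(C)$ vectors $\mathbf T_\ell$ have rank $f(C)$ over $\mathbb Q(\theta)$.

**Lemma 3 (Nonzero Modes).** Generically, each cyclic component $C$ contributes $\gamma(C)$ distinct nonzero eigenvalues to $A$, and different components contribute different ones. Each eigenvalue contributed by $C$ has multiplicity $a(C)-f(C)$ in $\chi$.

Both lemmas are proved in the Supplementary Materials. The idea behind Lemma 2 is that the ratios of the coordinates of $\mathbf T_\ell$ depend on precisely the edges of the funnel.

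### 3.3 The Dimension Formula

**Theorem 1 (Duplex Dimension Theorem).** Every controlled duplex satisfies

$$
d=2N-\tau-\sum_C\gamma(C)\bigl(a(C)-f(C)\bigr),
$$

where the sum runs over the distinct cyclic components. In particular, the duplex is controllable if and only if:

1. it has a clean cover without virtual loops;
2. every cyclic component of each layer is reachable from $S$ in that layer;
3. every twin has two different funnels.

*Proof.* Each $A_\ell$ is block triangular with respect to its strongly connected components. Every nonzero eigenvalue therefore comes from a cyclic component. Add the multiplicities in Lemmas 1 and 3. ∎

When there are no shared edges, there are no mirror paths or twins. The theorem then reduces to a form of the theorems of Lin and Hosoe.

## 4 The Dimension Algorithm

### 4.1 Algorithm Description

The algorithm has four steps.

1. Find the cyclic components of both layers and identify the twins.
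2. For each $C$, compute $\gamma(C)$ by a maximum-weight assignment on $V(C)$. Edges of $C$ have weight one and virtual loops have weight zero.
3. Find the gates by deleting vertices one at a time and testing reachability. Build and compare the funnels.
4. Compute $\tau$, and return the value given by Theorem 1.

Step 4 must exclude mirror paths of arbitrary length. For this we use the following result, which builds on work of Iwata and Murota [13].

**Iwamasa's theorem** [12, Theorem 1.1]. *Consider a $2\mu\times2\nu$ matrix whose $(i,j)$ block is $Q_{ij}y_{ij}t^{d_{ij}}$. Here $Q_{ij}$ is a $2\times2$ matrix over a field, $d_{ij}$ is an integer, and the $y_{ij}$ and $t$ are distinct indeterminates. The maximum $t$-degree of its minors of each order can be computed by a combinatorial algorithm in time $O(\mu\nu\min\{\mu,\nu\}^2)$.*

Bit lengths remain polynomial over $\mathbb Q$ [12].

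### 4.2 Correctness and Time Complexity

**Theorem 2 (Polynomial-Time Evaluation).** For every controlled duplex, $\tau$ and $d$ can be computed deterministically with $O(n^4)$ arithmetic operations, where $n=N+|S|+|E|$.

*Proof.* Steps 1–3 take time $O(n^3)$.

For Step 4, let $E'$ be the padded edge set, with a separate indeterminate $\theta_e$ for each edge. Put $d_e=1$ for real edges and $d_e=0$ for virtual loops. Let $\mathbf b_e\in\{0,1\}^2$ indicate the layers containing $e$. Set $Q_e=\operatorname{diag}(\mathbf b_e)$ if the tail of $e$ is a node, and $Q_e=[\mathbf b_e\ \ \mathbf 0]$ if it is an input.

Let $P(t)$ have $(v,u)$ block $\sum_{e:u\to v}Q_e\theta_et^{d_e}$. By the expansion in Lemma 1, the largest degree of a maximal minor of $P(t)$ is $2N-\tau$.

Parallel edges place several indeterminates in one block, so we subdivide them. Put $H=2|E'|+1$. Let $\widehat P$ have row blocks $V\cup E'$ and column blocks $V\cup S\cup E'$. For each edge $e:u\to v$, set

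$$
\widehat P_{e,u}=Q_e\theta_et^{d_e},\qquad
\widehat P_{e,e}=\alpha_et^HI_2,\qquad
\widehat P_{v,e}=\beta_et^HI_2,
$$

with new indeterminates $\alpha_e,\beta_e$. All other blocks are zero, so Iwamasa's theorem applies.

Take the Schur complement of the $(E',E')$ part. A maximal minor containing all columns indexed by $E'$ equals $\pm t^{2H|E'|}\prod_e\alpha_e^2$ times a maximal minor of $P(t)$, with $\theta_e$ replaced by $-\beta_e\theta_e/\alpha_e$. Every other maximal minor has degree at most

$$
H(2|E'|-1)+2|E'|<2H|E'|.
$$

The largest degree of a maximal minor of $\widehat P$ is therefore $2H|E'|+2N-\tau$. ∎

## 5 Driver Placement: Results and Analysis

We now start with a duplex that has no inputs and choose its drivers.

**Definition 5 (Placement).** A *single-channel driver* at $v$ is a new input with one shared edge to $v$. A *dual-channel driver* consists of two new inputs, each with one private edge to $v$, in different layers.

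A *placement* $(X,Y)$ puts single-channel drivers on $X$ and dual-channel drivers on a disjoint set $Y$. It is *adequate* if $\tau=0$, or equivalently if $[A\ \ B]$ generically has full row rank.

Adequacy is the counterpart of the matching condition that defines driver sets in [4, 5, 6]. As in the single-layer theory, it need not imply controllability.

**Proposition 2 (From Adequacy to Controllability).** An adequate placement gives a controllable duplex in either of the following cases:

- both layers are acyclic;
- both layers are strongly connected on $V$, some edge between nodes is private, and there is at least one driver.

Any adequate placement with at least two inputs can be made controllable by adding private edges from existing inputs.

*Proof.* In the first case there are no cyclic components. In the second, all of them are reachable and none is a twin.

For the last claim, choose distinct inputs $s_1,s_2$. Join $s_\ell$ to every cyclic component of layer $\ell$ by an edge private to that layer. The first gate is then $s_\ell$ or $c$. Each funnel in layer $\ell$ is therefore $\{s_\ell\}$ or contains a private edge. Hence the two funnels of every twin differ, and Theorem 1 applies. ∎

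### 5.1 Two Small Networks

**Example 1 (A mirror path).** Take nodes $u,a,b$. Let $u\to a$ and $u\to b$ be shared, with weights $\theta_1$ and $\theta_2$. Add a shared edge $a\to u$ and an edge $b\to u$ private to layer 1.

The sets $D_1=\{a\}$ and $D_2=\{b\}$ are disjoint MDSs. With single-channel drivers on both, every cover without virtual loops contains the mirror path $s_a,a^-,u^+,b^-,s_b$. One virtual loop suffices to avoid it, so $d=5$. Indeed,

$$
\theta_2(x_{1,a}-x_{2,a})-\theta_1(x_{1,b}-x_{2,b})
$$

is conserved under any set of single-channel drivers. A single dual-channel driver at $a$ gives $d=6$.

**Example 2 (A common funnel).** Give each layer a private loop at $r$ and a private edge $r\to v$. Put a shared loop at $v$ and a single-channel driver at $r$.

Then $\tau=0$, and every node is reachable in both layers. However, the loop at $v$ is a twin whose two funnels both consist of the input alone. Thus $d=3<4$. A second single-channel driver at $v$ makes the funnels different and gives $d=4$.

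### 5.2 Optimal States Tolerate Shared Signals

Example 1 shows that an arbitrary pair of MDSs can fail when signals are shared. Contracting their union removes the failure at the zero eigenvalue.

**Theorem 3 (No CLAP, No Mirror Path).** If a state has no one-segment CLAP, then the placement $(\mathrm{DD}_1\cup\mathrm{DD}_2,\ \mathrm{CDS})$ is adequate. This holds in particular for every optimal state.

*Proof.* Extend $M_\ell$ to $F_\ell$ by the input edges of layer $\ell$ at the nodes of $D_\ell$. Every input is used once, so this is a cover without virtual loops.

A mirror path would join two single-channel inputs. Its length is even, so its end edges have different colors. They therefore enter nodes $v\in\mathrm{DD}_1$ and $v'\in\mathrm{DD}_2$.

Deleting the end edges leaves a path from $v^-$ to $v'^-$ that alternates between $M_2\setminus M_1$ and $M_1\setminus M_2$. All its edges are shared, so it lies in layer 1. It is a one-segment CLAP, a contradiction. ∎

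The theorem also covers the output of the greedy method CLAP-G of [6], which stops when no single segment reduces the union.

### 5.3 The Exact Trade-off between Driver Types

Call a set of edges *diverse* if:

- its edges have distinct heads;
- each node is the tail of at most two of them;
- two edges with the same tail have different types.

Let $\kappa$ be $N$ minus the largest size of a diverse set. One maximum flow computes $\kappa$. Give each tail capacity two, each pair of a tail and a type capacity one, and each head capacity one.

**Lemma 4 (Common Zero Modes).** The generic rank of $[A_1\ \ A_2]$ is $N-\kappa$.

*Proof.* A term of a minor is a set of edges with distinct heads, each assigned to a layer containing it. Edges with a common tail are assigned to different layers.

If two shared edges have a common tail, exchanging their layers reverses the sign, so these terms cancel. The remaining edge sets are exactly the diverse ones. For each of them, the column set determines the assignment, so the term survives. ∎

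**Theorem 4 (Placement Region).** Let $p,q\ge0$ be integers with $p+q\le N$. An adequate placement with $p$ single-channel and $q$ dual-channel drivers exists if and only if

$$
p+q\ge|U^\star|,\qquad p+2q\ge k_1+k_2,\qquad q\ge\kappa .
$$

When it exists, one can be found in deterministic polynomial time.

*Proof.* Work over $\mathbb Q(\theta)$. Let $K_\ell$ be the left kernel of $A_\ell$, and put $K=K_1\oplus K_2$. Weights within one layer are independent, so $\dim K_\ell=k_\ell$. By Lemma 4, $\dim(K_1\cap K_2)=\kappa$.

Define linear functionals on $K$ by

$$
\sigma_v(w_1,w_2)=w_1(v)+w_2(v),\qquad \pi_v(w_1,w_2)=w_1(v).
$$

A placement is adequate exactly when the family

$$
(\sigma_v)_{v\in X\cup Y},\quad(\pi_v)_{v\in Y}\tag{1}
$$

spans $K^*$. The common kernel of all the $\sigma_v$ is $\{(w,-w):w\in K_1\cap K_2\}$. Their span therefore has dimension $k_1+k_2-\kappa$.

*Necessity.* The family (1) has $p+2q$ members, of which only $q$ are not of the form $\sigma_v$. This gives the last two inequalities.

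For the first, take a cover without virtual loops and delete its input edges. This leaves a matching in each layer whose driver set lies in $X\cup Y$. Augmenting these to maximum matchings only shrinks the driver sets.

*Sufficiency.* Call a placement *tight* if (1) is a basis. By Theorem 3, an optimal state gives a tight placement with $q^\star=k_1+k_2-|U^\star|$ dual-channel drivers.

Suppose a tight placement has $|Y|>\kappa$. Its basis contains only $k_1+k_2-|Y|$ of the $\sigma_v$. Hence some $\sigma_{v'}$, necessarily with $v'\notin X\cup Y$, lies outside their span. Its expansion in the basis involves some $\pi_v$ with $v\in Y$.

Exchanging these two functionals shows that $(X\cup\{v,v'\},\,Y\setminus\{v\})$ is tight. Theorem 2 finds such a pair by at most $N^2$ tests. Tight placements thus exist for every $q$ from $\kappa$ to $q^\star$.

For $q$ in this range, add single-channel drivers until there are $p$ of them. For $q>q^\star$, start from the optimal state. Enlarge its set of driver nodes to size $p+q$, and enlarge $Y$ within that set to size $q$. Both operations preserve adequacy. ∎

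An optimal state therefore minimizes the number of driver nodes and the number of signals simultaneously among adequate placements. Between $q=\kappa$ and $q=q^\star$, each further dual-channel driver saves exactly one node.

Single-channel drivers alone can be adequate if and only if $\kappa=0$. In that case the minimal adequate sets are the bases of the matroid represented by the $\sigma_v$. They all have size $k_1+k_2$, and the greedy algorithm finds a cheapest one for any nonnegative node costs.

### 5.4 Limits of Tractability

**Theorem 5 (Hardness).**

(i) It is NP-hard to find the fewest single-channel drivers that make a duplex controllable when no additional input edges are allowed. This holds even if $k_1=k_2=0$ and the only shared edges between nodes are loops.

(ii) Allow any number of layers, with each edge belonging to a prescribed set of them and having one weight. Deciding whether a matrix with entries $0$, $\pm1$ and variables has a nonzero determinant polynomial reduces in polynomial time to deciding controllability. This holds even for acyclic networks.

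The reductions are given in the Supplementary Materials. Finding a deterministic polynomial-time algorithm for the determinant problem in (ii) is a long-standing open problem [14].

## 6 Discussion

### 6.1 Summary of Contributions and Positioning

Theorem 1 accounts for all the generic loss of controllability that comes from sharing signals and weights between two uncoupled layers. Compared with [7, 8, 9], it allows rank-two parameters of this particular form, on graphs of any topology.

Several tools come from earlier work. Clean covers are close relatives of the matching-pairs of [12], and the optimization in Step 4 is Iwamasa's. Irreducibility of the characteristic polynomial is a classical device in structural control [15]. The use of disjoint paths to certify minors of transfer matrices follows van der Woude [16]. Theorem 5(i) is in the spirit of Olshevsky's hardness result for numerically specified systems [17]. Theorem 5(ii) parallels the universality of partitioned matrices with unbounded blocks, recalled in [12].

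The new ingredients are the reconstruction of funnels, the resulting dimension formula, and the connection between CLAPs and determinant cancellation that yields the placement region.

### 6.2 Implications and Limitations

Union minimization has a benefit beyond saving nodes. It removes the zero-mode cancellations caused by actuators that leak into a layer that does not need them.

The model assumes exact equality of shared weights, and the theorems give no bound on control energy when weights are only close. The number $d$ alone can also be found, with high probability, by substituting random weights. Theorem 1 additionally identifies the subgraphs responsible for each loss.

### 6.3 Future Work

The case of three layers remains open, since Theorem 5(ii) uses an unbounded number. Inter-layer links are another natural extension. They allow one strongly connected component to contain both copies of a shared edge, and the irreducibility argument below then no longer applies.

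## Supplementary Materials

### A. Proof of Lemma 2

The vector $\mathbf T_\ell$ is zero exactly when $c$ is unreachable. Suppose it is nonzero, and let $\Phi$ be the funnel, with first gate $z$. We show that $\Phi$ and the line spanned by $\mathbf T_\ell$ determine each other, by rules that do not depend on $\ell$. This proves the lemma, because there are at most two vectors.

Let $W(u,v)$ be the generating series of walks from $u$ to $v$ in $\Phi$, taken to be zero if $u\notin\Phi$. No edge of $\Phi$ leaves $z$. Splitting a walk at its first visit to $z$ gives

$$
T_\ell(s)=W(s,z)\,T_\ell(z)\qquad(s\in S).\tag{2}
$$

Thus $\Phi$ determines the line.

For the converse, we claim that an edge $e$ lies in $\Phi$ exactly when some ratio $T_\ell(s)/T_\ell(s')$ with nonzero denominator depends on $\theta_e$. By (2), edges outside $\Phi$ do not affect these ratios.

Let $e:u\to v$ lie in $\Phi$, so that $u\ne z$. Marking one occurrence of $e$ in a walk gives $\partial W(s,z)/\partial\theta_e=W(s,u)W(v,z)$. Hence

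$$
\frac{\partial}{\partial\theta_e}\frac{T_\ell(s)}{T_\ell(s')}
=\frac{W(v,z)}{W(s',z)^2}\Bigl(W(s,u)W(s',z)-W(s',u)W(s,z)\Bigr).\tag{3}
$$

Here $W(v,z)\ne0$, because every vertex of $\Phi$ reaches $z$.

There are two vertex-disjoint paths in $\Phi$ from $S$ to $\{u,z\}$, where trivial paths are allowed. Otherwise, by Menger's theorem, a single vertex $z'$ would meet all paths from $S$ to this set. Every path from $S$ to $c$ begins with a path to $z$ in $\Phi$. So $z'$ would be a gate no later than $z$, and hence $z'=z$. But $u$ is reachable in $\Phi$ without passing through $z$, a contradiction.

Let the two paths run from $s$ to $u$ and from $s'$ to $z$. Give their edges weight one and all other edges weight zero. The weighted graph is acyclic, so the rational functions $W$ are defined at this point, and the bracket in (3) equals one. This proves the claim.

The line therefore determines the edges of $\Phi$. If there are any, they determine its vertices. If there are none, $\Phi$ is the single input on which $\mathbf T_\ell$ is supported. ∎

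### B. Proof of Lemma 3

Let $A_C(\xi)$ be the matrix of $C$ with weights $\xi\in\mathbb C^E$. Put

$$
p_C(\xi)=\det(I-A_C(\xi)),\qquad Z_C=\{\xi:p_C(\xi)=0\}.
$$

A number $\lambda\ne0$ is an eigenvalue of $A_C(\theta)$ exactly when $\theta/\lambda\in Z_C$.

**Step 1: $p_C$ is irreducible over $\mathbb C$.** Its monomials are square-free, have coefficients $\pm1$, and correspond bijectively to families of node-disjoint cycles. Thus $p_C$ has constant term one and degree $\gamma(C)$, and it involves exactly the variables of $C$.

Suppose $p_C=gh$ with both factors nonconstant. Since $p_C$ has degree one in each of its variables, the variables of $g$ and $h$ partition $C$. The monomials of $p_C$ are then precisely the products of a monomial of $g$ and a monomial of $h$. Both factors have nonzero constant term.

Two edges with a common head or a common tail never occur in one monomial, so they lie in the same part. The monomial of a single cycle is not a product of two nonconstant monomials of $p_C$, so each cycle lies in one part. Every node lies on a cycle. Hence all edges at a node lie in one part, which contradicts the connectivity of $C$.

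**Step 2: a genericity principle.** *If a polynomial $g$ does not vanish identically on $Z_C$, then for generic $\theta$ we have $g(\theta/\lambda)\ne0$ at every nonzero eigenvalue $\lambda$ of $A_C(\theta)$.*

By Step 1, the set $Z_C\cap\{g=0\}$ is empty or has dimension at most $|E|-2$. Its scalar multiples lie in a proper complex algebraic set, which generic real $\theta$ avoids. This proves the principle. It applies to every $g$ not divisible by $p_C$.

**Step 3: the spectrum.** Generically, $p_C(t\theta)$ has degree $\gamma(C)$ in $t$. The polynomial $\sum_e\xi_e\,\partial p_C/\partial\xi_e$ is nonzero, has the same degree as $p_C$, and has constant term zero. It is therefore not divisible by $p_C$. By Step 2, the $\gamma(C)$ nonzero eigenvalues of $A_C(\theta)$ are simple.

If $C'\ne C$, then $p_{C'}$ is irreducible and has a different set of variables. By Step 2, $C$ and $C'$ have no common nonzero eigenvalue. Each nonzero eigenvalue of $C$ is thus a simple eigenvalue of exactly $a(C)$ layers, and is semisimple for $A$.

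**Step 4: the eigenvector on $C$.** Fix $o\in V(C)$, and let $\eta(\xi)^\top$ be row $o$ of the adjugate of $I-A_C(\xi)$. On $Z_C$ we have $\eta^\top A_C=\eta^\top$.

The polynomial $\eta_v$ equals $p_C$ times the generating series of walks from $v$ to $o$ in $C$, so it is nonzero. It is also a cofactor that omits row $v$, so it does not involve the edges entering $v$. Therefore $p_C$ does not divide $\eta_v$. As $p_C$ is irreducible, $\prod_v\eta_v$ does not vanish identically on $Z_C$.

**Step 5: extension to the layer.** For each edge $e:u\to v$ with $u\notin V(C)$, define

$$
\tilde\xi_e=\begin{cases}\xi_e\,\eta_v(\xi),&v\in V(C),\\ \xi_e,&v\notin V(C).\end{cases}
$$

For a twin, this substitution is the same in both layers.

If $g$ is a nonzero polynomial in the variables of these edges, then $g(\tilde\xi)$ does not vanish identically on $Z_C$. To see this, fix the variables of $C$ so that $p_C=0$ and every $\eta_v\ne0$. The remaining variables are free, so $\tilde\xi$ takes all values.

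Now take generic $\theta$, a nonzero eigenvalue $\lambda$ of $A_C(\theta)$, and $\xi=\theta/\lambda$. Apply Step 2 to $\prod_v\eta_v$. After the substitution, apply it also to the denominators of the $T_\ell(u)$ and to the numerator of a largest nonzero minor of the vectors $\mathbf T_\ell$. Then $\eta\ne0$, all the $T_\ell(u)$ are defined at $\tilde\xi$, and the vectors $\mathbf T_\ell(\tilde\xi)$ have rank $f(C)$ by Lemma 2.

Set $w_\ell(v)=\eta_v$ on $V(C)$, and $w_\ell(v)=T_\ell(v)(\tilde\xi)$ at all other nodes. We check that

$$
w_\ell^\top A_\ell(\xi)=w_\ell^\top,\qquad
w_\ell^\top B_\ell(\xi)=\mathbf T_\ell(\tilde\xi)^\top .
$$

In a column indexed by a vertex outside $V(C)$, these identities follow by splitting walks at their first edge. In a column indexed by $u\in V(C)$, the out-neighbors of $u$ outside $V(C)$ cannot reach $C$. They contribute zero, and Step 4 gives the identity.

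The $w_\ell$, each placed in its own layer, form a basis of the left $\lambda$-eigenspace of $A$. Their images under multiplication by $B$ have rank $f(C)$. Proposition 1(ii) gives multiplicity $a(C)-f(C)$. ∎

### C. Proof of Theorem 5

**Part (i).** Take a set-cover instance $J_1,\dots,J_h$ with union $\{1,\dots,m\}$. Create nodes $r$, $a_1,\dots,a_h$ and $c_1,\dots,c_m$. Give each layer its own private copies of the following edges:

- loops at $r$ and at every $a_i$;
- all edges $r\to a_i$;
- the edges $a_i\to c_j$ for $j\in J_i$.

Put a shared loop at every $c_j$. The loops form a clean cover, so $\tau=0$ and $k_1=k_2=0$.

Let $X$ carry single-channel drivers. Condition 2 of Theorem 1 holds exactly when $r\in X$, so assume this. The twins are the loops at the $c_j$.

If only the input at $r$ reaches $c_j$, then both funnels consist of that input. Otherwise neither that input nor $r$ is a gate. Each funnel then contains a private edge leaving $r$, so the funnels differ.

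Thus the duplex is controllable exactly when $r\in X$ and, for every $j$, the set $X$ contains $c_j$ or some $a_i$ with $j\in J_i$. Any chosen $c_j$ can be replaced by such an $a_i$. The minimum of $|X|$ is therefore one more than the size of a minimum set cover.

**Part (ii).** Let $Z$ be the given square matrix, with variables $z_i$. We may assume that it has no zero row.

Rewrite the system $Z\omega=0$ by introducing a new unknown for each nonzero product $Z_{jk}\omega_k$. Negation is an equation $\omega'+\omega_k=0$, and copying is two negations. We obtain an equivalent system of polynomial size with two kinds of equations:

- a sum of distinct unknowns is zero;
- $\omega'=z_i\omega_k$, where $\omega_k$ is an original unknown and $\omega'$ is new.

Create one layer for each unknown, and a node $o$. For each equation of the first kind, add an input with one edge to $o$, belonging to the layers of the unknowns in that equation.

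For each variable $z_i$, let $L_i$ and $L_i'$ be the layers of the original and the new unknowns in its equations. These sets are disjoint. Add nodes $u_i,v_i$ and three edges:

- $u_i\to o$ with weight $\alpha_i$, in the layers $L_i$;
- $u_i\to o$ with weight $\beta_i$, in the layers $L_i'$;
- $u_i\to v_i$ with weight $\zeta_i$, in the layers $L_i\cup L_i'$.

For each equation $\omega'=z_i\omega_k$, add an input with one edge to $v_i$, belonging to the two corresponding layers. Finally, give $u_i$ its own private input in every layer, and give $v_i$ one in every layer outside $L_i\cup L_i'$.

The network is acyclic, so $A$ is nilpotent. It is therefore controllable exactly when $[A\ \ B]$ has no nonzero left null vector $w$.

Write $\omega_\ell=w_\ell(o)$. The private inputs force their coordinates of $w$ to vanish. The columns of $u_i$ give

$$
w_\ell(v_i)=-\alpha_i\omega_\ell/\zeta_i\quad(\ell\in L_i),\qquad
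w_\ell(v_i)=-\beta_i\omega_\ell/\zeta_i\quad(\ell\in L_i').
$$

The remaining nonzero columns impose exactly the rewritten system, with $z_i=-\alpha_i/\beta_i$. These ratios are algebraically independent. Hence the network is generically controllable if and only if $\det Z$ is a nonzero polynomial. ∎
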